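# DEPLETION AND THE HORIZON IN $L_p$ BOUNDS FOR APPROXIMATE VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos proved that the greedy policies of Approximate Value Iteration (AVI) have an asymptotic $L_p$ loss of at most $2\gamma H^2C_2^{1/p}\varepsilon$. Here $H=1/(1-\gamma)$ is the horizon, $\varepsilon$ bounds the $L_p$ approximation errors, and $C_2$ measures how much probability a policy can concentrate on a state.

This paper sharpens that theorem without changing the algorithm, its output, or the hypothesis on the errors. The new bound involves a *depletion coefficient* $D$, which measures how much probability a policy can withdraw from a state. We show that $H^2$ may be replaced by $\min\{H^2,\ pD^{1-1/p}H^{1+1/p}\}$, and that the loss averaged over the iterations is of order $pDH$. No mixing assumption is made. A family of examples shows that both rates are optimal, up to an absolute constant, jointly in $H$, $D$, $p$ and the concentration coefficient. When $D$ is unrestricted, the constant $2$ still improves to $2^{1-1/p}$, which is exact.

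The results are illustrated on a slowly mixing controlled random walk.

**Key words.** Markov decision processes, approximate value iteration, error propagation, concentration coefficients, effective horizon

**AMS subject classifications.** 90C40, 49L20, 60J10.

## 1. Introduction

This paper concerns the propagation of errors in **Approximate Value Iteration** (AVI) for a Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$. A run of AVI is a sequence

$$V_{n+1}=\mathcal TV_n+\varepsilon_n,\tag{1.1}$$

where $\mathcal T$ is the Bellman operator and $\varepsilon_n$ is the error of a regression step, together with policies $\pi_n$ greedy with respect to $V_n$. Write $H=1/(1-\gamma)$. Munos [8, Theorem 5.2] showed that errors of size $\varepsilon$ in a weighted $L_p$-norm lead to a loss of at most $2\gamma H^2C_2^{1/p}\varepsilon$. The coefficient $C_2$ compares the future state distributions with the regression distribution.

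Later analyses have refined this coefficient. Farahmand, Munos and Szepesvári [3] and Scherrer et al. [10] replace suprema of density ratios by moments, and Kolomeytsev [6] gives finite-horizon bounds of the same type. These bounds are of order $H^2$ when the density ratios are bounded. That order is attained in the supremum norm [11], and Xi and Xie [13] show that sampling noise alone can produce it. Linear dependence on $H$ has been obtained by changing the method, through non-stationary policies [11], minimax estimation of the Bellman residual [14], or Kullback–Leibler regularization [12]. For AVI itself, one factor $H$ disappears if the iterates happen to converge [8, Section 5.3]. Contraction in the span seminorm [9, Section 6.6] has a similar effect when the process forgets its initial state quickly.

Our purpose is to identify a property of the MDP that governs the second factor $H$. Concentration coefficients use the largest probability of being in a state at a given time. The *depletion coefficient* $D$ uses the smallest. When the density ratios are at most $C$, we determine the worst-case loss of AVI up to absolute constants. In units of $C^{1/p}\varepsilon$, the comparison is as follows.

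| | Bound of [8] | Worst case (Theorems 4.2 and 4.6) |
|---|---|---|
| last iterate | $H^2$ | $H^{1+1/p}\min\{H,pD\}^{1-1/p}$ |
| mean over the iterates | $H^2$ | $H\min\{H,pD\}$ |

For least squares regression and bounded $D$, the exponent thus falls from $2$ to $3/2$ for every late iterate, and to $1$ for most iterates. When $D\ge H$, the last-iterate bound gains only a factor $2^{-1/p}$, and we show that no more is possible in general. We also find the exact form of the supremum-norm half of Munos's theorem, and improve the bound of [10].

The idea is as follows. A greedy decision can be misled by $H$ past errors only if its effect on the state distribution lasts for $H$ steps. We show that the effects of many decisions, each followed by its own sequence of policies, can be superposed inside a single randomized policy. That policy has only one unit of probability to move. Hence decisions taken at states that cannot be avoided have, on average, a short-lived effect. To our knowledge this superposition result (Lemma 3.2) is new. The coefficient $D$ resembles the mismatch coefficient of Kakade and Langford [5], with a minimum over policies in place of their restart distribution.

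Section 2 recalls the bounds to be improved. Section 3 establishes the componentwise inequalities. Section 4 contains the main result, Theorem 4.2, followed by its variants, the lower bounds and an illustration. Section 5 treats state-action value functions.

**Preliminaries.** The state space $X$ and the action space $A$ are finite. The transition probabilities are $P(x,a,y)$ and the expected rewards are $r(x,a)$. A *policy* is a map $\pi:X\to A$, and a *randomized policy* $\sigma$ chooses $a$ at $x$ with probability $\sigma(a|x)$. Their transition matrices are $P^\pi$ and $P^\sigma$. We set

$$\mathcal T^\pi V=r^\pi+\gamma P^\pi V,\qquad \mathcal TV=\max_\pi\mathcal T^\pi V,\qquad G^\pi=(I-\gamma P^\pi)^{-1}.$$

The fixed points of $\mathcal T^\pi$ and $\mathcal T$ are $V^\pi$ and $V^*$, and $\pi^*$ is an optimal policy. A policy $\pi$ is greedy with respect to $V$ if $\mathcal T^\pi V=\mathcal TV$. Ties may be broken arbitrarily.

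Measures are row vectors and functions are column vectors, so $\rho h=\rho(h)=\sum_x\rho(x)h(x)$. Inequalities, absolute values, and positive and negative parts are entrywise, also for matrices. Throughout, $1\le p<\infty$ and $1/p+1/q=1$. When $p=1$, any power with exponent $1/q$ is read as $1$. The norms are $\|h\|_{p,\mu}=(\mu|h|^p)^{1/p}$. Errors are weighted by a probability measure $\mu$ and losses by a probability measure $\nu$.

Let $\mathcal M_m$ be the set of all measures $\nu P^{\sigma_1}\cdots P^{\sigma_m}$, with $\mathcal M_0=\{\nu\}$, and put

$$l_m(y)=\min_{\rho\in\mathcal M_m}\rho(y),\qquad u_m(y)=\max_{\rho\in\mathcal M_m}\rho(y).$$

Each $P^\sigma$ is a convex combination of matrices $P^\pi$, so these extrema are attained without randomization. Finally, let

$$d^\pi=(1-\gamma)\nu G^\pi,\qquad \lambda=(1-\gamma)\sum_{m\ge0}\gamma^ml_m .$$

We write $\mathbb P^\pi_\nu$ for the law of the chain $(x_m)$ with initial distribution $\nu$ and matrix $P^\pi$, and $t_S=\inf\{m\ge0:x_m\in S\}$.

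## 2. Known approximation results

Let $c(0)=1$ and $c(m)=\max_yu_m(y)/\mu(y)$ for $m\ge1$, where $0/0=0$. The coefficients of [8] are

$$C(\mu)=\max_{x,a,y}\frac{P(x,a,y)}{\mu(y)},\qquad C_1=(1-\gamma)\sum_{m\ge0}\gamma^mc(m),\qquad C_2=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).$$

If $\|\varepsilon_n\|_{p,\mu}\le\varepsilon$ for all $n$, then by [8, Theorem 5.2],

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_\infty\le2\gamma H^2C(\mu)^{1/p}\varepsilon,\tag{2.1}$$

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le2\gamma H^2C_2^{1/p}\varepsilon.\tag{2.2}$$

A stronger norm on the errors permits a weaker norm on the density ratios. For $p<p'<\infty$ and $s=p'/(p'-p)$, let

$$c_s(m)=\max_{\rho\in\mathcal M_m}\|\rho/\mu\|_{s,\mu},\qquad \Sigma(\theta)=(1-\gamma)\sum_{m\ge1}\gamma^{m-1}m^\theta c_s(m),$$

with $c_s(m)=\infty$ if some $\rho\in\mathcal M_m$ charges a $\mu$-null state. If $\|\varepsilon_n\|_{p',\mu}\le\varepsilon$ for all $n$, then [10, Theorem 1] gives

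$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le2\gamma H^{1+1/q}\,\Sigma(1)^{1/p}\varepsilon.\tag{2.3}$$

Since $C(\mu)\ge1$, $C_2\ge1$ and $\Sigma(1)\ge H$, none of these right-hand sides is ever below $2\gamma H^2\varepsilon$. The proofs below do not use these results. All bounds are asserted only when their right-hand sides are finite.

## 3. Componentwise bounds

An *influence matrix of lag* $t\ge0$ is a matrix of the form

$$K=(P^\pi-P^{\pi'})P^{\sigma_1}\cdots P^{\sigma_t}.$$

Its row $x$ describes how one change of action at $x$ alters the state distribution $t+1$ steps later. Each row has sum zero and $\ell_1$-norm at most $2$. The rows vanish outside the set $X_c$ of *controlled states*, those $x$ for which $P(x,a,\cdot)$ depends on $a$. The zero matrix is an influence matrix of every lag.

### 3.1. A signed performance bound for AVI

The componentwise bound of [8] adds two transition products. We need to keep their difference, with the same continuation in both.

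**LEMMA 3.1.** *For any run of AVI there are randomized policies $\sigma_0,\sigma_1,\dots$ such that, with $K_{n,t}=(P^{\pi_n}-P^{\pi^*})P^{\sigma_{n-1}}\cdots P^{\sigma_{n-t}}$,*

$$0\le V^*-V^{\pi_n}\le\gamma G^{\pi_n}\sum_{t=0}^{n-1}\gamma^tK_{n,t}\,\varepsilon_{n-1-t}+\delta_n\mathbf 1,\tag{3.1}$$

*where $\delta_n=2H\gamma^{n+1}\|V_0-V^*\|_\infty$.*

The proof uses the exact linearization of the Bellman maximum by a randomized policy. For this device, see Lee [7, Lemma 5], who builds on [4].

*Proof of Lemma 3.1.* Let $U_n=V_n-V^*$. Then

$$\gamma P^{\pi^*}U_n\le\mathcal TV_n-\mathcal TV^*\le\gamma P^{\pi_n}U_n.$$

Mixing $\pi^*(x)$ and $\pi_n(x)$ in a suitable proportion at each $x$ therefore gives $\sigma_n$ with $\mathcal TV_n-V^*=\gamma P^{\sigma_n}U_n$. Hence

$$U_{n+1}=\gamma P^{\sigma_n}U_n+\varepsilon_n.\tag{3.2}$$

Next, $V^*-V^{\pi_n}=G^{\pi_n}(\mathcal T^{\pi^*}V^*-\mathcal T^{\pi_n}V^*)$. Since $\mathcal T^{\pi_n}V_n\ge\mathcal T^{\pi^*}V_n$,

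$$\mathcal T^{\pi^*}V^*-\mathcal T^{\pi_n}V^*\le\gamma(P^{\pi_n}-P^{\pi^*})U_n.\tag{3.3}$$

Expand $U_n$ by (3.2) and apply the nonnegative matrix $G^{\pi_n}$. The term containing $U_0$ is $\gamma^{n+1}G^{\pi_n}K_{n,n}U_0\le\delta_n\mathbf 1$. □

### 3.2. Superposition of influences

The next lemma bounds a sum of $m$ influences by quantities that have no factor $m$. The matrices involved need not be related to one another.

**LEMMA 3.2.** *Let $m\ge1$, let $S\subset X$, and let $\pi$ be a policy. For $0\le t<m$, let $K_t$ be any influence matrix of lag $t$. Define the measure*

$$W(y)=\frac12\sum_{j=0}^{m-1}\sum_{x\in S}l_j(x)\,|K_{m-1-j}(x,y)|.$$

*Then*

*(i) $2W\le u_m-l_m$;*

*(ii) $W\le\rho$ for some $\rho\in\mathcal M_m$;*

*(iii) $W\mathbf 1\le\mathbb P^\pi_\nu(t_S<m)$.*

*Proof of Lemma 3.2.* Write $K_{m-1-j}=(P^{a_j}-P^{b_j})P^{\sigma^j_{j+1}}\cdots P^{\sigma^j_{m-1}}$, where $a_j$ and $b_j$ are policies. For $0\le k\le m$, let $\mathcal I_k=\{0,\dots,k-1\}\times S$. For $i=(j,x)\in\mathcal I_k$, define the signed measure

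$$w^i_k=\tfrac12\,l_j(x)\big[P(x,a_j(x),\cdot)-P(x,b_j(x),\cdot)\big]P^{\sigma^j_{j+1}}\cdots P^{\sigma^j_{k-1}}.$$

Put $W_k=\sum_{i\in\mathcal I_k}|w_k^i|$, so that $W_m=W$. Put also $\eta_k(y)=\mathbb P^\pi_\nu(x_k=y,\ t_S\ge k)$. We construct by induction measures $\rho_k$ such that

$$\rho_k+\sum_{i\in\mathcal I_k}s_iw^i_k\in\mathcal M_k\quad\text{for every }s\in[-1,1]^{\mathcal I_k},\tag{3.4}$$

$$\rho_k-W_k\ge\eta_k.\tag{3.5}$$

For a given state $y$, the choices $s_i=\pm\operatorname{sign}w^i_k(y)$ are allowed in (3.4). Thus (3.4) implies

$$l_k\le\rho_k-W_k\le\rho_k+W_k\le u_k.\tag{3.6}$$

For $k=0$, take $\rho_0=\nu$. Suppose that $\rho_k$ has been constructed, with $k<m$. By (3.6), the measure $z=\rho_k-W_k-l_k1_S$ is nonnegative. For $s\in[-1,1]^{\mathcal I_{k+1}}$, define on $X\times A$

$$
\begin{aligned}
\varphi_s(y,a)={}&\sum_{i=(j,x)\in\mathcal I_k}\big(|w^i_k(y)|+s_iw^i_k(y)\big)\,\sigma^j_k(a|y)\\
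&+\tfrac12\,l_k(y)1_S(y)\big[(1+s_{(k,y)})1_{a=a_k(y)}+(1-s_{(k,y)})1_{a=b_k(y)}\big]\\
&+z(y)1_{a=\pi(y)},
\end{aligned}
$$

where the second line is zero for $y\notin S$. All three lines are nonnegative. The state marginal of $\varphi_s$ is $\rho_k+\sum_{i\in\mathcal I_k}s_iw^i_k$, which lies in $\mathcal M_k$. The conditional law of $a$ given $y$ is a randomized policy, chosen arbitrarily where the marginal vanishes. Consequently

$$\varphi_sP:=\sum_{y,a}\varphi_s(y,a)P(y,a,\cdot)\in\mathcal M_{k+1}.$$

Set $\rho_{k+1}=\varphi_0P$. By the definition of the measures $w^i_{k+1}$,

$$\varphi_sP=\rho_{k+1}+\sum_{i\in\mathcal I_{k+1}}s_iw^i_{k+1},$$

which proves (3.4) at step $k+1$.

Moreover, $\varphi_sP\ge zP^\pi$ for every $s$, and $z\ge\eta_k1_{X\setminus S}$ by (3.5). Minimizing over $s$ in each coordinate gives

$$\rho_{k+1}-W_{k+1}\ge(\eta_k1_{X\setminus S})P^\pi=\eta_{k+1}.$$

This completes the induction.

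Take $k=m$. Claim (i) follows from (3.6). So does (ii), because $\rho_m\in\mathcal M_m$ by (3.4) with $s=0$. Summing (3.5) over the states gives $W\mathbf 1\le1-\mathbb P^\pi_\nu(t_S\ge m)$, which is (iii). □

Given influence matrices $(K_t)_{t\ge0}$, with $K_t$ of lag $t$, define their *memory function*

$$\Lambda(x)=\frac12\sum_{t\ge0}\gamma^t\sum_y|K_t(x,y)|.$$

It is the discounted time during which a decision at $x$ remains visible in total variation. It satisfies $0\le\Lambda\le H$ and vanishes outside $X_c$.

**COROLLARY 3.3.** *For every memory function $\Lambda$, set $S$ and policy $\pi$,*

$$\lambda(\Lambda1_S)\le\mathbb E^\pi_\nu\big[\gamma^{t_S}\big].\tag{3.7}$$

*In particular, $\lambda(\Lambda)\le1$.*

*Proof of Corollary 3.3.* Multiply Lemma 3.2(iii) by $(1-\gamma)\gamma^{m-1}$ and sum over $m\ge1$. On the left-hand side, substitute $t=m-1-j$. □

## 4. Approximation results in $L_p$-norms

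In (3.1), one factor $H$ comes from $G^{\pi_n}$ and the other from the estimate $\Lambda\le H$. By Corollary 3.3, the integral of $\Lambda$ against $\lambda$ is at most $1$. To use this, we compare $d^{\pi_n}$ with $\lambda$.

### 4.1. Definition of the depletion coefficient

**DEFINITION 4.1.** *The **depletion coefficient** $D=D(\nu)$ is the least number $D\ge0$ such that*

$$d^\pi(x)\le D\,\lambda(x)\quad\text{for all policies }\pi\text{ and all }x\in X_c,$$

*with $D=\infty$ if there is no such number.*

This coefficient depends neither on the rewards nor on $\mu$. If $u_m\le R\,l_m$ on $X_c$ for all $m$, then $D\le R$. The definition asks for less, because it compares discounted sums: $l_m(x)$ may vanish at many times $m$. If $\nu$ is strictly positive then $D$ is finite, since $\lambda\ge(1-\gamma)\nu$.

### 4.2. $L_p$-norm performance bounds

**THEOREM 4.2.** *Consider a run of AVI with $\|\varepsilon_n\|_{p,\mu}\le\varepsilon$ for all $n$. Then*

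$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le2^{1/q}\gamma\,H^{1+1/p}\min\{H^{1/q},\,pD^{1/q}\}\;C_2^{1/p}\varepsilon,\tag{4.1}$$

$$\limsup_{N\to\infty}\Big(\frac1N\sum_{n=1}^N\|V^*-V^{\pi_n}\|_{p,\nu}^p\Big)^{1/p}\le(2\gamma)^{1/q}\,pD\,H\;C_1^{1/p}\varepsilon.\tag{4.2}$$

For every MDP, the right-hand side of (4.1) is at most $2^{-1/p}$ times that of (2.2). By (4.2), stopping a long run at a uniformly random iteration yields an ordinary greedy policy whose expected loss is linear in $H$ when $D$ and $C_1$ are bounded.

To measure the loss in $L_{p,\nu}$, we need a weighted form of Corollary 3.3. Its proof follows the classical derivation of Carleson's embedding theorem from Doob's maximal inequality, applied here to a chain read backwards from a geometric time.

**LEMMA 4.3.** *Let $p>1$, let $\pi$ be a policy, and let $f\ge0$ satisfy $\nu(f^q)\le1$. Define $F$ by*

$$F(x)\,d^\pi(x)=(1-\gamma)\sum_{x'}\nu(x')f(x')G^\pi(x',x),$$

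*with $F=0$ where $d^\pi=0$. Then every memory function satisfies $d^\pi(\Lambda F^q)\le\min\{H,\ p^qD\}$.*

*Proof of Lemma 4.3.* Let the chain have law $\mathbb P^\pi_\nu$, and let $\zeta$ be an independent time with $\mathbb P(\zeta\ge m)=\gamma^m$. Then $x_\zeta$ has law $d^\pi$, and $F(x_\zeta)=\mathbb E[f(x_0)\,|\,x_\zeta]$. Jensen's inequality gives $d^\pi(F^q)\le1$, and so $d^\pi(\Lambda F^q)\le H$.

For the second bound, let $F^*=\max_{m\le\zeta}F(x_m)$. Fix $v>0$ and put $S=\{F>v\}$. Then $\{F^*>v\}=\{t_S\le\zeta\}$, and this event has probability $\mathbb E[\gamma^{t_S}]$. By (3.7), $\lambda(\Lambda1_{F>v})\le\mathbb P(F^*>v)$. Integrating against $qv^{q-1}dv$, and recalling that $\Lambda=0$ outside $X_c$, we obtain

$$d^\pi(\Lambda F^q)\le D\,\lambda(\Lambda F^q)\le D\,\mathbb E[(F^*)^q].$$

It remains to show that $\mathbb E[(F^*)^q]\le p^q$. Let $e(x)$ be the probability that the chain started at $x$ avoids $S$ at times $1,\dots,\zeta$. Decompose according to the last visit to $S$ up to time $\zeta$. The Markov property and the lack of memory of $\zeta$ give

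$$\mathbb E[f(x_0);F^*>v]=H\sum_{x\in S}d^\pi(x)F(x)e(x)\ \ge\ vH\sum_{x\in S}d^\pi(x)e(x)=v\,\mathbb P(F^*>v).$$

Integrate against $qv^{q-2}dv$ and apply Hölder's inequality:

$$\mathbb E[(F^*)^q]\le p\,\mathbb E[f(x_0)(F^*)^{q-1}]\le p\,\mathbb E[(F^*)^q]^{1/p}.$$

Since $F^*$ is bounded, the claim follows. □

*Proof of Theorem 4.2.* Put $\Gamma=2^{1/q}\min\{H^{1/q},pD^{1/q}\}$ and

$$B_n=\sum_{t=0}^{n-1}\gamma^t\,d^{\pi_n}\Big[K_{n,t}^+\,(\varepsilon_{n-1-t}^+)^p+K_{n,t}^-\,(\varepsilon_{n-1-t}^-)^p\Big].$$

We first show that

$$\|V^*-V^{\pi_n}\|_{p,\nu}\le\gamma H\,\Gamma\,B_n^{1/p}+\delta_n.\tag{4.3}$$

For any matrix $K$ and function $h$ we have $Kh\le K^+h^++K^-h^-$. If $p=1$, integrating (3.1) against $\nu$ thus gives (4.3).

If $p>1$, choose $f\ge0$ with $\nu(f^q)\le1$ and $\nu\big(f\,(V^*-V^{\pi_n})\big)=\|V^*-V^{\pi_n}\|_{p,\nu}$. Let $F$ be as in Lemma 4.3 with $\pi=\pi_n$. By (3.1) and $\nu(f)\le1$, the norm is at most

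$$\delta_n+\gamma H\sum_{t<n}\sum_{x,y}\sum_{\pm}\gamma^t\,d^{\pi_n}(x)K^\pm_{n,t}(x,y)\;F(x)\,\varepsilon^\pm_{n-1-t}(y).$$

Apply Hölder's inequality with the weights $\gamma^td^{\pi_n}(x)K^\pm_{n,t}(x,y)$. The multiple sum is at most $[2d^{\pi_n}(\Lambda_nF^q)]^{1/q}B_n^{1/p}$, where $\Lambda_n$ is the memory function of $K_{n,0},\dots,K_{n,n-1},0,0,\dots$. Lemma 4.3 now yields (4.3).

To prove (4.1), note that $K_{n,t}^+$ and $K_{n,t}^-$ are each dominated by a product of $t+1$ transition matrices. Hence $\nu(P^{\pi_n})^jK^\pm_{n,t}\le u_{j+t+1}$. Also,

$$u_m|\varepsilon_k|^p\le c(m)\,\varepsilon^p\qquad(m\ge1,\ k\ge0).\tag{4.4}$$

Since $(h^+)^p+(h^-)^p=|h|^p$, it follows that

$$B_n\le(1-\gamma)\sum_{j,t\ge0}\gamma^{j+t}c(j+t+1)\,\varepsilon^p=HC_2\,\varepsilon^p.$$

Together with (4.3) and $\delta_n\to0$, this proves (4.1).

To prove (4.2), recall that the rows of $K_{n,t}$ vanish outside $X_c$. Therefore

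$$B_n\le D\sum_{t=0}^{n-1}\gamma^t\,\lambda|K_{n,t}|\,|\varepsilon_{n-1-t}|^p.\tag{4.5}$$

Sum over $n$, expand $\lambda$, and collect the terms containing the same error $\varepsilon_k$:

$$\sum_{n=1}^NB_n\le D(1-\gamma)\sum_{k=0}^{N-1}\sum_{m\ge1}\gamma^{m-1}\Big(\sum_{t=0}^{m-1}l_{m-1-t}\,|K_{k+1+t,\,t}|\Big)|\varepsilon_k|^p.\tag{4.6}$$

For fixed $k$, the matrix $K_{k+1+t,t}$ has lag $t$. By Lemma 3.2(i) with $S=X$, the measure in parentheses is at most $u_m$. Hence (4.4) gives

$$\frac1N\sum_{n=1}^NB_n\le\frac{DC_1}{\gamma}\,\varepsilon^p.$$

Now (4.2) follows from (4.3), Minkowski's inequality in $n$, and $\Gamma\le2^{1/q}pD^{1/q}$. □

**What if rarely visited states can be depleted?** The expected loss is not very sensitive to them. For $R\ge0$, let $\theta(R)=\max_\pi\sum_{x\in X_c}(d^\pi(x)-R\lambda(x))^+$. Corollary 3.3 gives $d^\pi(\Lambda)\le R+H\theta(R)$. Taking $f=1$ in the proof above, we obtain

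$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{1,\nu}\le2^{1/q}\gamma H^{1+1/p}\,[R+H\theta(R)]^{1/q}\,C_2^{1/p}\varepsilon,$$

even when $D=\infty$.

### 4.3. Performance in the supremum norm

Let $D_\infty$ be the largest value of $D(\nu)$ over the Dirac measures $\nu$.

**THEOREM 4.4.** *Let $C=C(\mu)$ and $\tau=\min\{1,C-1\}$. If $\|\varepsilon_n\|_{p,\mu}\le\varepsilon$ for all $n$, then*

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_\infty\le(2\tau)^{1/q}\gamma H\,\min\Big\{\frac1{1-\gamma\tau},\ 1+\gamma D_\infty\Big\}\,C^{1/p}\varepsilon.\tag{4.7}$$

*For all $C>1$, $\gamma$, $p$ and $\varepsilon>0$, a three-state MDP attains the bound given by the first term of the minimum. For $C\ge2$, the same MDP has, for a suitable $\nu$, coefficient $C_2=C$ and asymptotic $L_{p,\nu}$ loss $2^{1/q}\gamma H^2C_2^{1/p}\varepsilon$.*

The first term comes from the standard span contraction argument [9], and the second from Corollary 3.3.

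*Proof of Theorem 4.4.* Let $\rho,\rho'\le C\mu$ be probability measures. Then $|\rho-\rho'|\le C\mu$, and

$$\sum_y|\rho-\rho'|(y)=2\sum_y\max\{\rho(y),\rho'(y)\}-2\le2\tau.$$

By Hölder's inequality, $|(\rho-\rho')\varepsilon_k|\le b:=(2\tau)^{1/q}C^{1/p}\varepsilon$. This applies to any two rows of transition matrices. Hence $K_{n,0}\varepsilon_k\le b\mathbf 1$, and the values of $P^\sigma\varepsilon_k$ lie in an interval of length $b$.

For $t\ge1$ we have $K_{n,t}=K_{n,t-1}P^{\sigma_{n-t}}$, and the rows of $K_{n,t-1}$ sum to zero. So $K_{n,t}\varepsilon_k\le\frac b2|K_{n,t-1}|\mathbf 1$. By (3.1),

$$V^*-V^{\pi_n}\le\gamma b\,G^{\pi_n}(\mathbf 1+\gamma\Lambda_n)+\delta_n\mathbf 1.$$

Every $P^\sigma$ has Dobrushin coefficient at most $\tau$, so $\frac12|K_{n,t}|\mathbf 1\le\tau^{t+1}\mathbf 1$ and $1+\gamma\Lambda_n\le1/(1-\gamma\tau)$. On the other hand, Corollary 3.3 with $\nu$ the Dirac measure at $x$ gives $G^{\pi_n}\Lambda_n(x)\le HD_\infty$. This proves (4.7).

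For the example, take $X=\{+,-,o\}$, with $\mu(\pm)=\tau/C$ and the remaining mass on $o$. From any state, action $a\in\{+,-\}$ leads to state $a$ with probability $\tau$, and otherwise to $o$. Then $C(\mu)=C$. Put

$$\alpha=\Big(\frac C{2\tau}\Big)^{1/p}\varepsilon,\qquad v=\frac{2\tau\alpha}{1-\gamma\tau}.$$

Action $+$ at the states $+$ and $o$, and action $-$ at the state $-$, have reward $-\gamma v$. The other rewards are zero, so $V^*=0$. Let $\varepsilon_n(\pm)=\pm(-1)^{n+1}\alpha$ and $\varepsilon_n(o)=0$. These errors have norm $\varepsilon$.

Write $v_n=\tau(V_n(+)-V_n(-))$, and choose $V_0$ with $v_0=v$. If $|v_n|\le v$, the actions with reward zero are greedy, and so

$$v_{n+1}=-\gamma\tau v_n+2\tau(-1)^{n+1}\alpha.$$

By induction, $v_n=(-1)^nv$. For even $n$, the policy that always plays $+$ is therefore greedy too. Its loss at the state $+$ is $\gamma vH$, which is the asserted value. If $C\ge2$ and $\nu$ is the Dirac measure at $+$, then $\tau=1$ and $c(m)=C$ for all $m\ge1$. This gives the last assertion. □

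### 4.4. Bounds with moments of the density ratios

The same argument improves (2.3).

**THEOREM 4.5.** *In the notation of Section 2, assume $\|\varepsilon_n\|_{p',\mu}\le\varepsilon$ for all $n$. Then*

$$\limsup_{n\to\infty}\|V^*-V^{\pi_n}\|_{p,\nu}\le2\gamma H\,\min\{H^{1/q},pD^{1/q}\}\,\min\{\Sigma(1),\,D\,\Sigma(p/p')\}^{1/p}\varepsilon,$$

*and the left-hand side of (4.2) is at most $2\gamma pDH\,\Sigma(0)^{1/p}\varepsilon$.*

Choosing the first term in both minima recovers (2.3). If $c_s(m)\le C$ for all $m$, then $\Sigma(\theta)\le CH^\theta$ for $0\le\theta\le1$, by Jensen's inequality. The last iterate then loses at most $2pDH^{1+1/p'}C^{1/p}\varepsilon$.

*Proof of Theorem 4.5.* Inequality (4.3) holds for arbitrary errors, so it suffices to bound $B_n$. For $\rho\in\mathcal M_m$, Hölder's inequality gives $\rho|h|^p\le c_s(m)\|h\|_{p',\mu}^p$. Each measure $\nu(P^{\pi_n})^jK^\pm_{n,t}$ is dominated by an element of $\mathcal M_{j+t+1}$. Hence $B_n\le2\Sigma(1)\varepsilon^p$.

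Alternatively, (4.5) reads

$$B_n\le D(1-\gamma)\sum_{m\ge1}\gamma^{m-1}\sum_{t<\min(m,n)}l_{m-1-t}\,|K_{n,t}|\,|\varepsilon_{n-1-t}|^p.$$

By Lemma 3.2(ii), the inner sum is at most $2\rho(h^p)$ for some $\rho\in\mathcal M_m$, where $h=\max_{t<\min(m,n)}|\varepsilon_{n-1-t}|$. Since $\|h\|_{p',\mu}\le m^{1/p'}\varepsilon$, we get $B_n\le2D\,\Sigma(p/p')\varepsilon^p$.

Finally, Lemma 3.2(ii) applied in (4.6) gives $\frac1N\sum_{n\le N}B_n\le2D\,\Sigma(0)\varepsilon^p$. □

### 4.5. Tightness in all the parameters

**THEOREM 4.6.** *Let $H\ge2$, $C\ge7$, $\Delta\ge4$, $p\ge1$ and $\varepsilon>0$. For each of the following statements, there are an MDP with two actions, measures $\nu,\mu$ with $\sup_mc(m)\le C$ and $D\le\Delta$, and a run of AVI with $\sup_n\|\varepsilon_n\|_{p,\mu}\le\varepsilon$, for which it holds.*

*(a) The left-hand side of (4.1) is at least $10^{-3}H^{1+1/p}\min\{H^{1/q},p\Delta^{1/q}\}\,C^{1/p}\varepsilon$.*

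*(b) The left-hand side of (4.2) is at least $10^{-3}H\min\{H,p\Delta\}\,C^{1/p}\varepsilon$.*

Theorem 4.2 gives the same two expressions as upper bounds, with $2$ in place of $10^{-3}$. As in the classical examples [1, 11], the rewards below are tuned so that accumulated errors tie a costly action with an optimal one.

*Proof of Theorem 4.6.* Put

$$M=\min\{H,p\Delta\},\qquad J=\lfloor M/2\rfloor,\qquad L=J+\lceil H\rceil,\qquad \delta=2/\Delta.$$

Then $J\ge M/4$, $L\le2H$ and $\gamma^J\ge1-J/H\ge1/2$. For a number $\alpha>0$ chosen later, let $h_{L+1}=0$ and $h_i=\alpha+\gamma h_{i+1}$. For $i\le J+1$, we have $h_i\ge\alpha H(1-\gamma^{\lceil H\rceil})\ge\alpha H/2$.

*The MDP.* The states are sources $s_1,\dots,s_J$, decision states $z_1,\dots,z_J$, lane states $(i,b)$ with $1\le i\le L$ and $b=\pm1$, and an absorbing state $o$. We say that $z_i$ and $(i,b)$ have *position* $i$. We use the conventions $z_{J+1}=(J+1,(-1)^{J+1})$ and $(L+1,b)=o$. The transitions are as follows.

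- The source $s_j$ stays in place with probability $\gamma$, and otherwise moves to $z_j$.
- The lane state $(i,b)$ moves to $(i+1,b)$.
- At $z_j$, the action *exit* leads to $(j+1,(-1)^j)$, and the action *wait* leads to $z_{j+1}$.

Waiting at $z_j$ has reward $-2\gamma h_{j+1}$. All other rewards are zero, so $V^*=0$.

*The coefficients.* Let $\nu$ be carried by the sources, with cumulative masses $\omega_j:=\sum_{i\le j}\nu(s_i)=(1-\delta)^{J-j}$. Then $\nu(s_j)\ge\delta\omega_j$. The controlled states are $z_1,\dots,z_J$. They have no mass at time $0$, and for $m\ge1$,

$$l_m(z_j)\ge\nu(s_j)(1-\gamma)\gamma^{m-1},$$

$$u_m(z_j)\le\sum_{i\le j}\nu(s_i)(1-\gamma)\gamma^{m-1-(j-i)}\le2\omega_j(1-\gamma)\gamma^{m-1}.$$

Hence $D\le2/\delta=\Delta$.

Let $\mu(s_j)=\nu(s_j)/C$. Give mass $1/(CH)$ to each of the $J+2L\le9H/2$ states that have a position. Put the rest, which is at least $1/C$, on $o$. Given the initial source, the position at time $m$ determines the time of departure from that source. So each position has probability at most $1/H$ at any time, and $c(m)\le C$.

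*The run.* Let $\chi(i,b)=b$ and $\chi(z_j)=(-1)^j$. Given $\phi:\mathbb Z\to\{-1,0,1\}$, set

$$V_n(x)=\phi(n+i)\chi(x)h_i\quad\text{if }x\text{ has position }i,\qquad V_n(o)=0.$$

On the sources, set $V_0=0$ and $V_{n+1}=\mathcal TV_n$.

Write $v=(-1)^j\phi(n+j+1)$. At $z_j$, the one-step values of *exit* and *wait* under $V_n$ are $\gamma h_{j+1}v$ and $\gamma h_{j+1}(-2-v)$. Thus *exit* is always greedy, and *wait* is greedy too when $v=-1$. It follows that, at a state $x$ of position $i$,

$$\mathcal TV_n(x)=\gamma\phi(n+i+1)\chi(x)h_{i+1},\qquad \varepsilon_n(x)=\alpha\,\phi(n+i+1)\chi(x).$$

The error vanishes at the other states.

Call $n$ *bad* if $\phi(n+i)=(-1)^i$ for $2\le i\le J+1$. For bad $n$, take $\pi_n$ to be the policy that always waits, which is greedy. Its loss at $s_1$ is

$$\frac\gamma{1+\gamma}\sum_{j=1}^J2\gamma^jh_{j+1}\ge\frac{J\alpha H}6.$$

Since $J/p\le1/\delta$ and $\delta\le1/2$, we have $\nu(s_1)^{1/p}\ge(1-\delta)^{1/\delta}\ge1/4$. Therefore

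$$\|V^*-V^{\pi_n}\|_{p,\nu}\ge J\alpha H/24\quad\text{for every bad }n.\tag{4.8}$$

For (a), let $\phi$ have period $L$, with $\phi(i)=(-1)^i$ for $2\le i\le J+1$ and $\phi=0$ on the other residues. All multiples of $L$ are bad. Each error is supported on at most $3J$ states, so we may take $\alpha=(CH/(3J))^{1/p}\varepsilon$. The right-hand side of (4.8) is then at least $H^{1+1/p}M^{1/q}C^{1/p}\varepsilon/96$. Claim (a) follows because $p^{1/q}\ge2p/3$.

For (b), let $\phi(i)=(-1)^i$ for all $i$, and take $\alpha=(2C/9)^{1/p}\varepsilon$. All even $n$ are bad. By (4.8), the left-hand side of (4.2) is at least

$$JH(C/9)^{1/p}\varepsilon/24\ \ge\ MHC^{1/p}\varepsilon/864.\qquad\square$$

### 4.6. Illustration on a ring walk

A bounded depletion coefficient does not require fast mixing. Let $X=\mathbb Z/L\mathbb Z$ with $L\ge4$ even, let $A=\{-1,0,1\}$, and let $\nu=\mu$ be uniform. Given control strengths $\beta(x)\in[0,1)$, set

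$$P(x,a,x)=\frac12,\qquad P(x,a,x\pm1)=\frac{1\pm a\beta(x)}4,\qquad \kappa=\prod_{x\in X}\frac{1+\beta(x)}{1-\beta(x)}.$$

The rewards are arbitrary. We claim that

$$\frac1{\kappa L}\le l_m(y)\le u_m(y)\le\frac\kappa L\quad\text{for all }m\text{ and }y.\tag{4.9}$$

Fix $y$. For $0<i<L/2$, let $\beta_i$ be the larger value of $\beta$ at the two states at distance $i$ from $y$, and let $\beta_0=\beta_{L/2}=0$. Let $P_+$ and $P_-$ be the walks with holding probability $1/2$ and bias $\beta_i$, directed respectively towards and away from $y$.

If $h$ is a nonincreasing function of the distance to $y$, then $P_-h\le P^\pi h\le P_+h$ for every $\pi$. The functions $P_\pm h$ are again of this kind, because

$$P_\pm h(i)\ge\tfrac12\big(h(i)+h(i+1)\big)\ge P_\pm h(i+1).$$

By induction, starting from the indicator of $y$, we get $\nu P_-^m(y)\le l_m(y)$ and $u_m(y)\le\nu P_+^m(y)$. The walk $P_\pm$ has reversible weights $\psi$, depending only on the distance, given by $\psi(i)(1\mp\beta_i)=\psi(i+1)(1\pm\beta_{i+1})$. They satisfy $\max\psi/\min\psi\le\kappa$. Applying $P_\pm^m$ to the inequalities $\psi/(L\max\psi)\le\nu\le\psi/(L\min\psi)$ proves (4.9).

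Thus $C_1,C_2\le\kappa$ and $D\le\kappa^2$, for all $L$ and $\gamma$. The number $\kappa$ stays bounded as $L$ grows in the diffusion scaling $\beta\equiv b/L$, where $\kappa\to e^{2b}$. It also stays bounded when a fixed number of states carry a control of fixed strength. Yet the uncontrolled walk needs order $L^2$ steps to mix, so replacing a factor $H$ by the mixing time gains nothing when $H\le L^2$.

For $p=2$, the bound (2.2) is at least $2\gamma H^2\varepsilon$. Theorem 4.2 gives $2\sqrt2\,\kappa^{3/2}H^{3/2}\varepsilon$ for the last iterate, and $2\sqrt2\,\kappa^{5/2}H\varepsilon$ in the mean.

## 5. State-action value functions

Fitted Q-iteration produces iterates of the form

$$Q_{n+1}(x,a)=r(x,a)+\gamma\sum_yP(x,a,y)\max_bQ_n(y,b)+\xi_n(x,a),$$

and returns $\pi'_n(x)\in\arg\max_aQ_n(x,a)$. The results carry over with the same coefficient $D$, which involves states only. We use the coverage condition of [2].

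**THEOREM 5.1.** *Let $\hat\mu$ be a probability measure on $X\times A$ with $u_m(y)\le C\hat\mu(y,a)$ for all $m\ge0$, $y$ and $a$. Assume $\|\xi_n\|_{p,\hat\mu}\le\varepsilon$ for all $n$. Then (4.1) and (4.2) hold for the policies $\pi'_n$, with $C$ in place of $C_1$ and $C_2$, and with $2HC^{1/p}\varepsilon$ added to each right-hand side.*

*Proof of Theorem 5.1.* Let $V_n=\max_aQ_n(\cdot,a)$ and $e_n=\max_a|\xi_n(\cdot,a)|$. Then $(V_n)$ satisfies (1.1) with $|\varepsilon_n|\le e_n$. Also $u_m(e_n^p)\le C\varepsilon^p$ for all $m\ge0$. This replaces (4.4), the only property of the errors used in proving Theorem 4.2.

Moreover, $\mathcal T^{\pi'_{n+1}}V_n\ge\mathcal TV_n-2e_n$. Hence (3.3) holds for $\pi'_{n+1}$ in place of $\pi_n$, with $2e_n$ added on the right. Keeping the same policies $\sigma_k$, we obtain (3.1) for $\pi'_{n+1}$ with the extra term $2G^{\pi'_{n+1}}e_n$. By Jensen's inequality, its $L_{p,\nu}$-norm is at most $2H[d^{\pi'_{n+1}}(e_n^p)]^{1/p}\le2HC^{1/p}\varepsilon$. The rest of the proof is unchanged. □

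## 6. Conclusion

With bounded concentration, the mean loss of AVI can be quadratic in the horizon only if some controlled state can be almost emptied by a suitable choice of actions. For fixed $p>1$, the same holds for the last iterate. Theorems 4.2 and 4.6 make this quantitative, up to absolute constants, in all four parameters $H$, $C$, $D$ and $p$.

The bounds do not depend on the number of states, but the proofs are written for finite spaces. An extension to general state spaces would require a measurable version of Lemma 3.2. The lower bounds use adversarial errors, as the hypothesis of [8] allows. We do not know whether sampling errors alone can attain the exponent $3/2$ when $p=2$ and $D$ is bounded.
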